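\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title{A Short Proof of the Minimax Regret Bounds for\\ Sparse Nonparametric Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flynn, Olkhovskaya and Rognon-Vael determined, up to a logarithmic factor, the minimax regret of contextual bandits whose reward function is a sparse combination of features from an infinite collection. We give a short, self-contained proof of their lower and upper bounds. The lower bounds come from one family of features and from Pinsker's inequality, applied to the event that the best action is played in a given round. The upper bounds, for the same algorithm and priors, come from a three-line estimate of how the posterior weight of a single model changes. The proof also shows that, for polynomially decaying and for Lipschitz features, the factor $\sqrt{\log n}$ in the upper bounds is necessary.
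\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, chooses one of $K$ actions and is told a noisy reward for that action alone. To do well on new contexts, it needs a model of the reward function. \citet{flynn} studied a model in which this function is a combination of $s$ unknown features, taken either from a sequence (countable sparsity) or from a family with a $d$-dimensional parameter (uncountable sparsity). Their main result is that the minimax regret over $n$ rounds is of order $\sqrt{Ksn}$ in the first case and $\sqrt{Ksdn}$ in the second, up to logarithmic factors, and that Feel-Good Thompson Sampling (FGTS) with sparsity priors attains these rates.

Their proof has several layers. The lower bounds use three encodings of a sequence of $K$-armed bandits, a decomposition of the regret into blocks, and a bound for each block quoted from \citet{lattimore}. The upper bounds combine covering arguments with a theorem of \citet{zhang}. The proofs of that theorem and of its recent variants \citep{ligu,lizhaogu} have two stages of their own. A decoupling lemma converts the regret into a least-squares error, and an exponential-weights analysis then controls that error. How much of this does the result need?

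In this work, we prove the whole result directly. Apart from elementary probability, we use only the inequalities of Jensen and Pinsker.

\paragraph{Contributions.} We prove all four theorems in Sections 3 and 4 of \citet{flynn}, with no extra assumptions and no loss in the constants.
\begin{itemize}
\item First, we obtain the lower bounds by showing that, on a random instance, any policy errs with probability at least $1/4$ in \emph{every} round. There are no blocks, pull counts or separate comparisons for each arm, and one family of features serves all three regularity conditions.
\item Second, we analyse FGTS one model at a time. We charge a model for its error only when its own greedy action is played. The regret then appears directly as the drift of the log partition function. The least-squares stage, the separation of exponential moments by H\"older's inequality, Hoeffding's lemma and the covering arguments are all unnecessary.
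\item In addition, a free parameter in the lower bound construction gives an extra factor of order $\sqrt{\log n/\log K}$ for polynomial decay and for uncountable sparsity, when $n$ is large.
\end{itemize}
The hard instances are those of \citet{agarwal} and \citet{flynn}, and the potential function is that of \citet{zhang}. Our contribution is the shorter route from these objects to the theorems.

\paragraph{Outline.} Section~\ref{sec:setting} describes the setting. Sections~\ref{sec:lb} and~\ref{sec:ub} state the lower and upper bounds and explain the arguments, and Section~\ref{sec:discussion} discusses tightness and limitations. Appendix~\ref{app:related} compares our proof with earlier ones and attributes its ingredients. The complete proofs are in Appendices~\ref{app:lb} and~\ref{app:ub}.

\paragraph{Notation.} We write $\mathbb{N}=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. The closed unit $\ell_p$-ball of $\mathbb{R}^m$ is $\mathbb{B}_p^m$, and $\I\{\cdot\}$ is an indicator. The relative entropy is $\KL(Q\|P)=\E_Q\log(\dd Q/\dd P)$. Pinsker's inequality \citep[Lemma 2.5]{tsybakov} states that $|P(E)-Q(E)|\le\sqrt{\KL(Q\|P)/2}$ for every event $E$. All functions are assumed to be measurable.

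\section{Problem Setting}\label{sec:setting}

\subsection{Contextual Bandits}

There are $n\ge2$ rounds. In round $t$, the environment chooses a context $X_t=(X_{t,a})_{a\in[K]}$ with entries in a set $\mathcal{Z}$. The choice may depend on the history $\F_{t-1}$ of earlier contexts, actions and rewards. The learner then plays $A_t\in[K]$ and receives $Y_t=f^*(X_t,A_t)+\epsilon_t$. For any reward function $f$, we abbreviate $f(x)=\max_a f(x,a)$. The regret is
\[
R_n(f^*)=\E\sum_{t=1}^n\big(f^*(X_t)-f^*(X_t,A_t)\big).
\]
As in \citet{flynn}, the lower bounds use independent standard Gaussian noise, and the upper bounds assume that
\begin{equation}\label{eq:noise}
\E[\exp(u\epsilon_t)\mid\F_{t-1},X_t,A_t]\le\exp(u^2/8)\qquad\text{for all }u\in\mathbb{R}.
\end{equation}
This condition implies that $\epsilon_t$ is integrable and has conditional mean zero.

\subsection{Sparse Nonparametric Contextual Bandits}

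The learner knows the candidate features, which take values in $[-1,1]$. Under \emph{countable sparsity}, they form a sequence $\phi_1,\phi_2,\dots$ of functions on $\mathcal{Z}$, and a model is a finitely supported sequence $\nu=w$. Under \emph{uncountable sparsity}, they are functions $\phi(\cdot,\theta)$ with $\theta\in\mathbb{B}_2^d$, and a model is a tuple $\nu=(w,\theta_1,\dots,\theta_m)$ with $m\in\mathbb{N}$ and $w\in\mathbb{R}^m$. The reward function of a model is, respectively,
\[
f_\nu(x,a)=\sum_{i=1}^\infty w_i\phi_i(x_a)\qquad\text{or}\qquad f_\nu(x,a)=\sum_{i=1}^m w_i\phi(x_a,\theta_i).
\]
We always require $\|w\|_1\le1$, so $|f_\nu|\le1$. The true reward function is $f^*=f_{\nu^*}$ for an unknown model $\nu^*$. Its sparsity $\|w^*\|_0$ is the number of its non-zero weights.

\subsection{Regularity Conditions}

A sequence of features has \emph{polynomial decay} with exponent $\beta>1$ if $\|\phi_i\|_\infty\le i^{-\beta/2}$ for all $i$. It has \emph{exponential decay} with exponent $\beta>0$ if $\|\phi_i\|_\infty\le\exp(-i^\beta/2)$ for all $i$. Under countable sparsity one of these conditions is assumed, and so the effective dimension
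\[
\deff=\min\{i\in\mathbb{N}:\|\phi_j\|_\infty^2\le1/n\text{ for all }j>i\}
\]
is finite. Under uncountable sparsity the features are assumed to be \emph{uniformly Lipschitz}, meaning that $|\phi(z,\theta)-\phi(z,\theta')|\le\|\theta-\theta'\|_2$ for all $z,\theta,\theta'$.

\section{Minimax Lower Bounds}\label{sec:lb}

The environment cycles through $J$ contexts, each of which has one randomly chosen good action. Fix a round, and imagine that the good action for its context had never paid more than the others. The learner would then hit that action with probability exactly $1/K$ on every visit. This one fact bounds both the chance of success in the imagined experiment and the relative entropy between that experiment and the real one. The result is a regret of at least $\sqrt{KJn}/8$.

To make the reward function $s$-sparse, we arrange the contexts in $s$ rows and let a single feature describe the good actions of an entire row. The regularity conditions only limit the length of the rows.

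\subsection{Countable Sparsity}

\begin{theorem}\label{thm:lbc}
Let $K\ge2$, let $s,q\in\mathbb{N}$ and let the noise be standard Gaussian. Suppose that either
\begin{itemize}
\item[(a)] $\beta>1$ and $n\ge s^{\beta+3}K^{(\beta+1)q}$, or
\item[(b)] $\beta>0$ and $n\ge qs^3K\exp(s^\beta K^{\beta q})$.
\end{itemize}
Then there are contexts $x_1,\dots,x_n$ and features $(\phi_i)_{i=1}^\infty$, with polynomial decay in case (a) and exponential decay in case (b), such that the following holds. For every policy, some $w$ with $\|w\|_0=s$ and $\|w\|_1=1$ satisfies
\[
R_n(f_w)\ge\tfrac18\sqrt{qKsn}.
\]
\end{theorem}

The theorem in Section 3.1 of \citet{flynn} follows by taking $q=1$ in (a) and $q=\lceil1/\beta\rceil\ge\max(1,1/\beta)$ in (b). The thresholds on $n$ are then the same as theirs, and $n$ need not be a multiple of $s$. The contexts and features are fixed before the policy, so the policy may depend on them.

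\subsection{Uncountable Sparsity}

\begin{theorem}\label{thm:lbu}
Let $K\ge2$, let $s,d,q\in\mathbb{N}$ and let the noise be standard Gaussian. Suppose that $n\ge ds^{3+2/d}K^{3q}$. Then there are contexts $x_1,\dots,x_n$ and a uniformly Lipschitz map $\phi:\mathcal{Z}\times\mathbb{B}_2^d\to[0,1]$ such that, for every policy, some $\nu\in\mathbb{B}_1^s\times(\mathbb{B}_2^d)^s$ satisfies
\[
R_n(f_\nu)\ge\tfrac18\sqrt{qKsdn}.
\]
\end{theorem}

The case $q=1$ gives the theorem in Section 3.2 of \citet{flynn}, again without a divisibility condition. Both lower bounds are proved in Appendix~\ref{app:lb}.

\section{Matching Upper Bounds}\label{sec:ub}

\subsection{Method}

FGTS \citep{zhang} takes a prior $p_1$ on models and parameters $\eta,\lambda>0$. Let $a(\nu,x)$ be the greedy action of $\nu$, that is, a maximiser of $f_\nu(x,\cdot)$ selected by a fixed rule. After seeing $X_t$, the algorithm draws $\nu_t$ from
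\begin{equation}\label{eq:posterior}
p_t(\dd\nu)\propto\exp\Big(\sum_{l=1}^{t-1}\big[\lambda f_\nu(X_l)-\eta(f_\nu(X_l,A_l)-Y_l)^2\big]\Big)\,p_1(\dd\nu)
\end{equation}
and plays $A_t=a(\nu_t,X_t)$. Both upper bounds are instances of the following statement.

\begin{proposition}\label{prop:fgts}
Assume \eqref{eq:noise}, and suppose that $f^*$ and all the $f_\nu$ take values in $[-1,1]$. Let $U$ be a set of models with $p_1(U)>0$ such that $\|f_\nu-f^*\|_\infty\le2/\sqrt n$ for all $\nu\in U$. Then FGTS with $\eta=1/4$ and any $\lambda>0$ satisfies
\[
R_n(f^*)\le4(K+1)\lambda n+\frac{\log(1/p_1(U))+1}{\lambda}+2\sqrt n.
\]
\end{proposition}

To see the idea, consider one model in one round. Suppose that its greedy action has regret $\rho$, is played with probability $\pi$, and has a reward that the model overestimates by $\delta$. Relative to $f^*$, the weight of the model gains about $\lambda(\delta-\rho)$ from the first term in \eqref{eq:posterior}. It loses at least a constant times $\pi\delta^2$, on average, from the second. Whatever $\delta$ is, the net gain is at most $-\lambda\rho+\mathcal{O}(\lambda^2/\pi)$. Under the posterior, $\rho$ averages to the expected regret of the round and $1/\pi$ averages to at most $K$. Regret therefore drains the total weight, while the models in $U$ keep that weight from becoming too small. Appendix~\ref{app:ub} makes this precise.

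\subsection{Countable Sparsity}

We use the prior of \citet{flynn}, who adapted it from \citet{alquier}. Draw $m\in[\deff]$ with probability proportional to $2^{-m}$, and then a uniformly random set $M\subseteq[\deff]$ of size $m$. Draw $(w_i)_{i\in M}$ uniformly from $\mathbb{B}_1^m$ and set the other weights to zero.

\begin{theorem}\label{thm:ubc}
With this prior, $\eta=1/4$ and any $\lambda>0$, FGTS satisfies
\[
R_n(f^*)\le4(K+1)\lambda n+\frac{\|w^*\|_0\log(4\deff\sqrt n)+1}{\lambda}+2\sqrt n.
\]
In particular, $\lambda\propto\sqrt{\log(\deff n)/(Kn)}$ gives $R_n(f^*)=\mathcal{O}(\|w^*\|_0\sqrt{Kn\log(\deff n)})$. If a bound $s\ge\|w^*\|_0$ is known, then $\lambda\propto\sqrt{s\log(\deff n)/(Kn)}$ gives $R_n(f^*)=\mathcal{O}(\sqrt{Ksn\log(\deff n)})$.
\end{theorem}

\subsection{Uncountable Sparsity}

The prior is again that of \citet{flynn}. Draw $m\in\mathbb{N}$ with probability $2^{-m}$. Then draw $w$ uniformly from $\mathbb{B}_1^m$ and $\theta_1,\dots,\theta_m$ uniformly from $\mathbb{B}_2^d$, all independently.

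\begin{theorem}\label{thm:ubu}
With this prior, $\eta=1/4$ and any $\lambda>0$, FGTS satisfies
\[
R_n(f^*)\le4(K+1)\lambda n+\frac{\|w^*\|_0(d+1)\log(4\sqrt n)+1}{\lambda}+2\sqrt n.
\]
In particular, $\lambda\propto\sqrt{d\log(n)/(Kn)}$ gives $R_n(f^*)=\mathcal{O}(\|w^*\|_0\sqrt{Kdn\log n})$. If a bound $s\ge\|w^*\|_0$ is known, then $\lambda\propto\sqrt{sd\log(n)/(Kn)}$ gives $R_n(f^*)=\mathcal{O}(\sqrt{Ksdn\log n})$.
\end{theorem}

Theorems~\ref{thm:ubc} and~\ref{thm:ubu} contain the theorems in Sections 4.2 and 4.3 of \citet{flynn}. The explicit bounds are slightly smaller than those in their appendices.

\section{Discussion}\label{sec:discussion}

In both halves of the proof, the number of actions enters through a single elementary fact. In the lower bound, a uniformly random action agrees with an independent guess with probability $1/K$. In the upper bound, the inverse probability of a sampled action has mean at most $K$. Sparsity and regularity are used only to decide how many features fit into the model and how much prior mass lies near $f^*$.

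\subsection{The Logarithmic Factor}

Halving the features and the rewards in Theorems~\ref{thm:lbc} and~\ref{thm:lbu} halves the regret and makes the noise satisfy \eqref{eq:noise}, so the lower and upper bounds can be compared. Fix $K$, $s$, $d$ and $\beta$. In Theorem~\ref{thm:lbc}(a) and Theorem~\ref{thm:lbu}, the largest admissible $q$ is asymptotic to $\log n/((\beta+1)\log K)$ and $\log n/(3\log K)$, respectively. Also, $\deff\le n$ under polynomial decay. In both settings, the minimax regret for the worst admissible features is therefore of order exactly $\sqrt{n\log n}$ as $n\to\infty$.

\subsection{Limitations}

We do not close the logarithmic gap for exponential decay, or the gap of $\sqrt{s}$ when the sparsity is unknown. Our analysis of FGTS uses the finiteness of the action set, whereas the decoupling coefficient of \citet{zhang} also covers infinite action sets with linear structure. The cost of sampling from the posterior is unchanged.

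\appendix

\section{Related Work}\label{app:related}

\subsection{Lower Bounds for Contextual Bandits}

Comparing a bandit problem with one that has no good action is the method of \citet{auer}. \citet[Section 5]{agarwal} applied it to the class of all maps from contexts to actions, removing the signal from one context at a time. Up to the noise model and the constant, Lemma~\ref{lem:round} is their result. They compare pull counts for each possible good action and then average with Jensen's inequality, as does the standard proof of the $K$-armed bound quoted by \citet{flynn}. We include the good action in the probability space and consider a single round, which removes these steps. Treating each round as a testing problem is itself a known device; see \citet{bubeck} for the two-armed case.

\subsection{Sparse Encodings}

\citet{flynn}, building on \citet[Theorem 24.3]{lattimore}, showed how sparse models can represent many independent bandit problems. The features in Lemma~\ref{lem:features} are a re-indexing of the ones that they use for exponential decay with $\beta<1$. We use them in every case and leave the row length free. Their argument for $\beta<1$ splits the horizon into $s\lceil1/\beta\rceil$ equal blocks, although their statement assumes only that $s$ divides $n$. Working round by round avoids this rounding issue. Our Lipschitz extension is the formula of \citet{mcshane}.

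\subsection{Feel-Good Thompson Sampling}

The log partition function, and the identity that writes regret as overestimation minus optimism, are due to \citet{zhang}. His analysis, in the concise form reviewed by \citet[Section 6.1]{ligu}, first uses decoupling to bound the regret in terms of a squared error at an independently drawn action. It then splits each increment of the log partition function by H\"older's inequality. One part is bounded by Hoeffding's lemma, the other is linearised, and the coefficients are matched with those from decoupling. \citet{lizhaogu} keep the two stages and use a conditional bound on the normalising constant to obtain high-probability guarantees. \citet{neu} give a related two-stage analysis through a surrogate information ratio.

Lemma~\ref{lem:drift} replaces both stages by a scalar inequality, because it averages over the action \emph{before} integrating over the model. We retain the completion of the square from Zhang's decoupling lemma, and the bound on the mean inverse probability, which goes back to the analysis of Exp4 \citep{auer}. The remaining steps are standard for exponential weights. Restricting the prior and applying Jensen's inequality appears, for example, in \citet{lizhaogu}, and we shrink balls towards the true parameter exactly as \citet{flynn} do.

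\section{Proofs of the Lower Bounds}\label{app:lb}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:round}
Let $K\ge2$, and let $x_1,\dots,x_n$ run cyclically through a set $\mathcal{C}$ of $J$ contexts. Put $\gamma=\frac12\sqrt{KJ/n}$ and, for $b:\mathcal{C}\to[K]$, define $f_b(x,a)=\gamma\,\I\{a=b(x)\}$. If the noise is standard Gaussian, then for every policy there is a $b$ with $R_n(f_b)\ge\frac18\sqrt{KJn}$.
\end{lemma}

\begin{proof}
Draw $B:\mathcal{C}\to[K]$ uniformly at random. Fix a round $t$ and write $x=x_t$. Let $P$ be the law of $(B,A_1,Y_1,\dots,A_{t-1},Y_{t-1},A_t)$ when the reward function is $f_B$. Let $Q$ be its law when the mean rewards at the context $x$ are all changed to zero.

Under $Q$, the value $B(x)$ has no influence on the interaction and is independent of the other values of $B$. Hence $Q(A_l=B(x))=1/K$ for every $l\le t$. The two laws differ only in the Gaussian densities of the rewards of action $B(x)$ at context $x$, so
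\[
\log\frac{\dd Q}{\dd P}=\sum_{l<t:\,x_l=x}\I\{A_l=B(x)\}\Big(\frac{\gamma^2}{2}-\gamma Y_l\Big).
\]
The sum has $\lfloor(t-1)/J\rfloor\le n/J$ terms. Under $Q$, each $Y_l$ in it has mean zero and is independent of $(B,A_l)$. Therefore
\[
\KL(Q\|P)\le\frac nJ\cdot\frac1K\cdot\frac{\gamma^2}{2}=\frac18.
\]
Pinsker's inequality gives $P(A_t=B(x))\le1/K+1/4\le3/4$. Every round thus has expected regret at least $\gamma/4$, and the average of $R_n(f_b)$ over $b$ is at least $n\gamma/4=\frac18\sqrt{KJn}$.
\end{proof}

\begin{lemma}\label{lem:features}
Let $K\ge2$ and $s,r\in\mathbb{N}$, and let the noise be standard Gaussian. Put
\[
N=sK^r,\qquad\Delta=\sqrt{s^3Kr/(4n)}.
\]
There are contexts $x_1,\dots,x_n$ and features $\psi_1,\dots,\psi_N:\mathcal{Z}\to\{0,\Delta\}$ such that every policy has regret at least $\frac18\sqrt{Ksrn}$ for some reward function that is an average of $s$ distinct features.
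\end{lemma}

\begin{proof}
Take $\mathcal{Z}=[s]\times[r]\times[K]$.\footnote{Any set with at least $srK$ points would do, with the features set to zero at the unused points.} Identify each pair $(i,j)\in[s]\times[r]$ with the context whose $a$th entry is $(i,j,a)$, and apply Lemma~\ref{lem:round} to these $J=sr$ contexts. Note that $\Delta=s\gamma$. For each of the $N$ pairs $(i,v)\in[s]\times[K]^r$, define
\[
\psi_{i,v}(i',j,a)=\Delta\,\I\{i'=i,\ a=v_j\}.
\]
A map $b$ is an $s\times r$ array with rows $b_1,\dots,b_s\in[K]^r$, and $f_b(x,a)=\frac1s\sum_{i=1}^s\psi_{i,b_i}(x_a)$.
\end{proof}

It remains to check the regularity conditions. We will use $Kq\le K^q$, which holds because $q\le2^{q-1}$.

\subsection{Proof of Theorem~\ref{thm:lbc}}

Apply Lemma~\ref{lem:features} with $r=q$. Set $\phi_k=\psi_k$ for $k\le N$ and $\phi_k=0$ for $k>N$. In case (a) we have $n\ge s^3Kr\,N^\beta$, so $\Delta\le N^{-\beta/2}$. In case (b) we have $n\ge s^3Kr\exp(N^\beta)$, so $\Delta\le\exp(-N^\beta/2)$. Since the bounds in both decay conditions decrease with the index, the required condition holds for every $k$. An average of $s$ distinct features has $\|w\|_0=s$ and $\|w\|_1=1$. \qed

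\subsection{Proof of Theorem~\ref{thm:lbu}}

Apply Lemma~\ref{lem:features} with $r=dq$. Then
\[
s^3Kr\,N^{2/d}=ds^{3+2/d}(Kq)K^{2q}\le n,
\]
so $N\Delta^d\le1$. Fewer than $N$ balls of radius $\Delta$ therefore have too little volume to cover $\mathbb{B}_2^d$. Choosing points one at a time, we obtain $\tau_1,\dots,\tau_N\in\mathbb{B}_2^d$ with pairwise distances at least $\Delta$. Define
\[
\phi(z,\theta)=\max\Big\{0,\ \max_{k\in[N]}\big(\psi_k(z)-\|\theta-\tau_k\|_2\big)\Big\}.
\]
This function takes values in $[0,\Delta]\subseteq[0,1]$, and it is $1$-Lipschitz in $\theta$ as a maximum of $1$-Lipschitz functions. At $\theta=\tau_k$, every term with an index other than $k$ is at most zero, so $\phi(\cdot,\tau_k)=\psi_k$. Hence any average of $s$ of the $\psi_k$ equals $f_\nu$ for some $\nu\in\mathbb{B}_1^s\times(\mathbb{B}_2^d)^s$. \qed

\section{Proofs of the Upper Bounds}\label{app:ub}

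We work under the assumptions of Proposition~\ref{prop:fgts}. Define the prediction error and the optimism of a model in round $t$ by
\[
\delta_t(\nu,a)=f_\nu(X_t,a)-f^*(X_t,a),\qquad g_t(\nu)=f_\nu(X_t)-f^*(X_t).
\]
Both lie in $[-2,2]$. With $\eta=1/4$, the summand for round $t$ in \eqref{eq:posterior}, minus the same expression for $f^*$, is
\[
G_t(\nu)=\lambda g_t(\nu)-\tfrac14\delta_t(\nu,A_t)^2+\tfrac12\delta_t(\nu,A_t)\epsilon_t.
\]
Let $W_t=\int\exp(\sum_{l\le t}G_l)\,\dd p_1$, so that $W_0=1$. The subtracted terms do not depend on $\nu$, and so
\begin{equation}\label{eq:ratio}
W_t/W_{t-1}=\int e^{G_t}\,\dd p_t.
\end{equation}
The bound $|G_t|\le2\lambda+1+|\epsilon_t|$ shows that $G_t$ and $\log W_t$ are integrable. We bound $\E\log W_n$ from above and from below.

\subsection{Auxiliary Lemma}

\begin{lemma}\label{lem:drift}
If $\lambda\le1/4$, then $\E\log W_n\le4(K+1)\lambda^2n-\lambda R_n(f^*)$.
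\end{lemma}

\begin{proof}
Fix $t$, and let $\E'$ denote expectation given $(\F_{t-1},X_t)$. Under this conditioning, $p_t$ is fixed. Action $a$ has regret $\rho(a)=f^*(X_t)-f^*(X_t,a)$ and is played with probability $\pi(a)=p_t\{\nu:a(\nu,X_t)=a\}$.

Fix a model $\nu$ whose greedy action $a=a(\nu,X_t)$ has $\pi(a)>0$, as is the case for $p_t$-almost every $\nu$. Write $\delta=\delta_t(\nu,a)$ and $g=g_t(\nu)$, and note that $g=\delta-\rho(a)$. By \eqref{eq:noise},
\[
\E'\big[e^{G_t(\nu)}\,\big|\,A_t\big]\le e^{\lambda g}\exp\big(-\tfrac7{32}\delta_t(\nu,A_t)^2\big)\le e^{\lambda g}\big(1-\tfrac18\delta^2\,\I\{A_t=a\}\big).
\]
The second inequality discards the penalty when $A_t\ne a$. When $A_t=a$, it uses $e^{-7u/32}\le1-u/8$ on $[0,4]$, which holds at both endpoints and hence throughout by convexity. Averaging over $A_t$ gives
\begin{align*}
\E'e^{G_t(\nu)}&\le e^{\lambda g}\big(1-\pi(a)\delta^2/8\big)\\
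&\le1+\lambda g+4\lambda^2-\pi(a)\delta^2/16\\
&\le1-\lambda\rho(a)+4\lambda^2+4\lambda^2/\pi(a).
\end{align*}
The second line uses $\frac12\le e^u\le1+u+u^2$ for $u=\lambda g$, which is valid since $|u|\le2\lambda\le\frac12$. The third uses $g=\delta-\rho(a)$ and $\lambda\delta-\pi(a)\delta^2/16\le4\lambda^2/\pi(a)$.

Now integrate over $\nu\sim p_t$. The greedy action $a$ then has law $\pi$, so $\rho(a)$ has mean $\E'\rho(A_t)$, and $1/\pi(a)$ has mean $|\{a':\pi(a')>0\}|\le K$. By $\log u\le u-1$, \eqref{eq:ratio} and Tonelli's theorem,
\[
\E'\log(W_t/W_{t-1})\le\int\E'e^{G_t}\,\dd p_t-1\le4(K+1)\lambda^2-\lambda\E'\rho(A_t).
\]
Taking expectations and summing over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fgts}}

If $\lambda>1/4$, the claim follows from $R_n(f^*)\le2n$, so assume that $\lambda\le1/4$. For a fixed $\nu\in U$, both $|g_t(\nu)|$ and $|\delta_t(\nu,A_t)|$ are at most $2/\sqrt n$, and the noise term in $G_t(\nu)$ has mean zero. Hence $\E\sum_{t=1}^nG_t(\nu)\ge-2\lambda\sqrt n-1$. Restrict the integral defining $W_n$ to $U$, and let $p_U$ be the prior conditioned on $U$. Jensen's inequality and Fubini's theorem give
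\[
\E\log W_n\ge\log p_1(U)+\int\E\sum_{t=1}^nG_t\,\dd p_U\ge\log p_1(U)-2\lambda\sqrt n-1.
\]
Combine this with Lemma~\ref{lem:drift} and divide by $\lambda$. \qed

\subsection{Proofs of Theorems~\ref{thm:ubc} and~\ref{thm:ubu}}

Let $k=\|w^*\|_0$. If $k=0$, the regret is zero, so assume that $k\ge1$. Put $c=1/(2\sqrt n)$. If $\mathbb{B}$ is the unit ball of a norm on $\mathbb{R}^m$ and $v\in\mathbb{B}$, we call $(1-c)v+c\mathbb{B}$ the \emph{shrunken ball at $v$}. It lies in $\mathbb{B}$, it occupies a fraction $c^m$ of the volume of $\mathbb{B}$, and its points are within distance $2c$ of $v$.

\paragraph{Countable sparsity.} Let $M=\{i\le\deff:w_i^*\ne0\}$, or $M=\{1\}$ if this set is empty. Then $1\le|M|\le k$. Let $U$ consist of the sequences $w$ that vanish outside $M$ and whose restriction to $M$ lies in the shrunken $\ell_1$-ball at $(w_i^*)_{i\in M}$. For $w\in U$,
\[
\|f_w-f^*\|_\infty\le2c+\sum_{i>\deff}|w_i^*|\,\|\phi_i\|_\infty\le2/\sqrt n.
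\]
The prior selects $M$ with probability at least $2^{-|M|}\binom{\deff}{|M|}^{-1}\ge(2\deff)^{-|M|}$. Therefore
\[
p_1(U)\ge\big(c/(2\deff)\big)^{|M|}\ge(4\deff\sqrt n)^{-k}.
\]

\paragraph{Uncountable sparsity.} Omit any zero weights, so that $\nu^*=(w^*,\theta_1^*,\dots,\theta_k^*)$. Let $U$ be the product of the shrunken $\ell_1$-ball at $w^*$ and the shrunken $\ell_2$-balls at $\theta_1^*,\dots,\theta_k^*$. For $\nu\in U$, the boundedness and the Lipschitz property of $\phi$ give
\[
\|f_\nu-f^*\|_\infty\le\|w-w^*\|_1+\sum_{i=1}^k|w_i^*|\,\|\theta_i-\theta_i^*\|_2\le4c=2/\sqrt n.
\]
Moreover, $p_1(U)=2^{-k}c^{k(d+1)}\ge(4\sqrt n)^{-k(d+1)}$.

\paragraph{Choice of $\lambda$.} In each case, Proposition~\ref{prop:fgts} now gives the explicit bound in the theorem. Let $\Lambda=\log(\deff n)$ in the countable case and $\Lambda=d\log n$ in the uncountable case. Since $n\ge2$, that bound is at most $8K\lambda n+7k\Lambda/\lambda+2\sqrt n$. For $\lambda=\kappa\sqrt{\bar s\Lambda/(Kn)}$, where $\kappa>0$ is a constant and $\bar s\ge1$, we obtain
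\[
R_n(f^*)\le\Big(8\kappa\sqrt{\bar s}+\frac{7k}{\kappa\sqrt{\bar s}}\Big)\sqrt{Kn\Lambda}+2\sqrt n.
\]
The choice $\bar s=1$ gives $\mathcal{O}(k\sqrt{Kn\Lambda})$, and the choice $\bar s=s\ge k$ gives $\mathcal{O}(\sqrt{Ksn\Lambda})$. \qed

\end{document}
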